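# One Requirement for Exact In-Context Learning on Every Base: Local Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-iterating layer fits its context with a nonlinear function of a few linear indices of a pretrained base. On a real base the keys are not Gaussian, the model is misspecified, and the objective is nonconvex. We determine when an efficient learner can still match the best memory. Consider any real-analytic model with a fixed number of bounded indices: a vector-valued link under squared loss, or a conditional likelihood under log loss. If the model determines its indices up to finitely many branches, we reach risk $\mathrm{OPT}+\varepsilon$ in time polynomial in the dimension and $1/\varepsilon$, for arbitrary keys and arbitrary misspecification. Branches may collide and the Fisher information may be singular. For bounded labels, the regret on adversarial sequences is logarithmic. Conversely, if a nonconstant model fails to be locally identifiable at one interior point, then a generic reparametrization of it admits no such learner, assuming that noisy XOR is hard. Local identifiability therefore characterizes generic tractability. The algorithm rests on a Łojasiewicz inequality that is uniform over all fibres, which makes a moment relaxation of fixed degree lossless for prediction.

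## 1 Introduction

*Six Requirements for Inference-Time Self-Iterating Models* (Anonymous, 2027) studies a test-time-training layer whose inner loop inverts a multi-branch relation one example at a time and then refits a shared memory. Its thesis is that the base decides what can be learned. It proves one half of this thesis: under a Gaussian residual model, the undecodable part of an attribute sets an error floor. The other half asks whether an efficient learner can extract everything the base does offer. On real bases, the loop in that paper remains above an oracle probe, and no theorem says that any efficient loop closes the gap.

This is the problem of agnostic learning with no distributional assumption and no approximation factor. We study it for analytic models with any fixed number of indices.

**Why self-iteration.** The standard route to $\mathrm{OPT}+\varepsilon$ approximates the model by a polynomial and runs a closed-form regression. The degree grows with the accuracy, which costs $d^{O(\log(1/\varepsilon))}$ for analytic links. No choice of fixed features gives a polynomial bound (Section 3).

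**One requirement.** If the model has finitely many branches, a loop whose degree does not depend on the accuracy matches the best memory on every base. If some prediction is shared by a continuum of interior indices, the problem is generically intractable (Section 4). For example, mixtures of regressions with fixed weights are tractable, while two experts with a logistic gate are not.

**Mechanism.** Our activity is a distribution over branches, coupled to the memory through finitely many moments. Averaging over this distribution lowers the loss by the variance of its predictions, and that gain can pay for a polynomial approximation error. The gain vanishes only when the distribution lies in one fibre of the model, and on a finite fibre a polynomial can be exact. With one nondegenerate branch, a tangent-line correction suffices. The general case needs a single degree that works while branches appear, merge and degenerate (Section 5).

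## 2 Setting

**Base, memory, model.** A base supplies keys $x\in\mathbb R^d$, scaled so that $\|x\|\le1$. Let $S=[-1,1]^r$; other cubes reduce to this one by rescaling. A memory $w\in\mathbb R^{r\times d}$ is *admissible* if $\|w\|_F\le W$ and its index $s=wx$ lies in $S$ for every key that occurs. We take $W\ge2$, and it may grow with $d$. An *analytic model* $G$ is one of the following.

- A *link* $G(s)=g(s)\in\mathbb R^m$, real analytic near $S$. An answer $\hat y$ has loss $\|\hat y-y\|^2$. Labels lie in a cube $\mathcal Y=[-Y,Y]^m\supset g(S)$, with $Y\ge1$.
- A *likelihood* $G(s)=q_s$, a probability density with respect to a measure $\pi$. There is an envelope $M(y)\ge1$ with $\int M^4d\pi<\infty$ such that $s\mapsto q_s(y)$ is holomorphic and bounded by $M(y)$ on a fixed complex neighbourhood of $S$, and is at least $1/M(y)$ on $S$. An answer $\hat q\ge0$ with $\int\hat q\,d\pi\le1$ has loss $-\log\hat q(y)$. Random labels satisfy $\mathbb E M(y)^3\le Y$.

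We write $\ell$ for the loss. Constants may depend on the model and on $Y$, but not on $d$, $W$ or the context size $n\ge4$. Time bounds treat evaluations of the model as elementary operations.

**Tractability.** For a distribution of $(x,y)$, let $\mathrm{OPT}=\inf_w\mathbb E\,\ell(G(wx),y)$, the infimum being over admissible memories. The model is *tractable* if, for every $Y$, some learner has expected risk at most $\mathrm{OPT}+\varepsilon$ on every such distribution, using $\mathrm{poly}(d,W,1/\varepsilon)$ examples and time. Its predictor need not have the form $G(wx)$.

**Branches and deformations.** A *fibre* is a set $\{s\in S:G(s)=G(s_0)\}$. The model is *locally identifiable* at $s_0$ if $s_0$ is isolated in its fibre. This holds at every point exactly when all fibres are finite.

A *deformation* is a $C^\infty$ diffeomorphism $\varphi$ of $\mathbb R^r$ that is the identity outside $S$. It changes the model to $G\circ\varphi$. Deformations form a Baire space in the $C^\infty$ topology. A property is *generic* if it holds on a countable intersection of dense open sets.

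**Hardness assumption.** Only the negative results in Section 4 use the following standard assumption (Feige, 2002; Alekhnovich, 2003; see Bangachev et al., 2024).

*(XOR)* For every $C$ there is $K_0(C)$ such that the following holds for $K\ge K_0(C)$. Draw $\sigma\in\{\pm1\}^N$ uniformly. Draw $N^C$ independent samples $(I_1,\dots,I_K,\zeta)$ with independent uniform $I_j\in[N]$ and $\zeta=\xi\prod_j\sigma_{I_j}$, where $\xi$ is an independent sign of mean $1/2$. No nonuniform polynomial-time algorithm distinguishes these, with constant advantage, from samples in which $\zeta$ is a fair coin.

## 3 Why self-iteration

Theorem 1 of Anonymous (2027) bounds fixed-feature heads for one cubic link. For a link that is not a polynomial, the number of features required exceeds every polynomial in $d$.

**Proposition 1 (Fixed features do not suffice).** Let $g:[-1,1]\to\mathbb R$ be analytic and not a polynomial. For every $K$ there is $c_K>0$ with the following property. For each $N$ there are a base of dimension $KN+1$ and a distribution of admissible memories, with $W=O(\sqrt N)$, such that every feature map $\psi$ into $\mathbb R^F$ and all coefficients $a(w)$ satisfy
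$$\mathbb E_w\mathbb E_x\big(g(wx)-a(w)^\top\psi(x)\big)^2\ge c_K(1-F/N^K).$$

Our loop keeps a memory of polynomial size. It avoids this floor by solving an optimization problem at each query.

## 4 Identifiability: the requirement on the model

**Theorem 2 (Identifiability decides tractability).** Let $G$ be a nonconstant analytic model.

(a) If $G$ is locally identifiable at every point of $S$, then $G$ and every deformation $G\circ\varphi$ are tractable. For each there is a constant $k$ such that a polynomial-time learner has expected excess risk
$$O\big(d^k\log(nW)/n\big)$$
for links, and for likelihoods when $M(y)$ is bounded on the labels. For all other likelihoods the excess risk is $O(d^kn^{-1/6}\log(nW))$.

(b) If $G$ is not locally identifiable at some interior point of $S$, then under (XOR) the model $G\circ\varphi$ is intractable for generic $\varphi$.

For a nonconstant model that is analytic on all of $\mathbb R^r$, this gives an equivalence under (XOR): the model is locally identifiable everywhere if and only if it is generically tractable on every cube.

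Genericity cannot be removed from (b). The link $s_1s_2$ has infinite fibres, yet linear regression on quadratic features learns it. Familiar unidentifiable models, however, are already hard without deformation. Analyticity also cannot be removed from (a).

**Proposition 3 (Hard models).** Under (XOR) the following are intractable:

(a) the two-neuron link $\tanh s_1+\tanh s_2$;

(b) the mixture of $\mathcal N(s_1,1)$ and $\mathcal N(s_2,1)$ with logistic gate $1/(1+e^{-s_3})$;

(c) the $C^\infty$ two-branch link $e^{-1/s^2}$, and the link $|s|$ when labels may have either sign.

Table 1: Models covered by Theorem 2(a). The likelihoods have envelope $e^{C(1+|y|)}$ relative to their law at $s=0$, except the last, whose envelope is constant.

| Model | Loss | Fibres |
|---|---|---|
| Any nonconstant analytic neuron ($\mathrm{He}_3$, GELU, sine) | squared | finite |
| Folded-normal mean $F_\sigma$, $\sigma>0$ | squared | $\{\pm s\}$ |
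| Folded-normal likelihood | log | $\{\pm s\}$ |
| Mixture of $r$ Gaussian or Poisson regressions, fixed positive weights | log | finite |
| Student-$t$ regression with location and log-scale indices | log | single points |

The second row is the readout that Anonymous (2027) prescribes for pair relations. For bounded attributes, the best admissible probe under that readout can therefore be matched on every base. The residual need not be Gaussian or independent of the keys.

## 5 Uncertainty and local credit: the self-iterating learner

In the next two statements, $g=g_0\circ\varphi$, where $g_0$ is an analytic link with finite fibres and $\varphi$ is a deformation. The set $\mathcal Y$ is any cube containing $g(S)$. We write $\mathcal P_k$ for the polynomials of degree at most $k$ on $\mathbb R^r$, and $\|P\|_1$ for the sum of the absolute coefficients. All proofs are in Appendix A.

**Theorem 4 (Uniform branch bound).** There are integers $N_0,L$ and a constant $c>0$ such that every $t\in\mathcal Y$ has a nonempty set $Z_t\subset S$ of at most $N_0$ points with
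$$\|g(s)-t\|\ge c\,\mathrm{dist}(s,Z_t)^L\qquad(s\in S).$$

In general $Z_t$ cannot be the fibre over $t$. It must also mark branches that are about to appear.

**Theorem 5 (Polynomial majorants).** There is $J_0$ such that for every $\delta>0$ there is $k$ with the following property. For every $f\in C^{J_0}(S)$ and $t\in\mathcal Y$, some $P\in\mathcal P_k$ satisfies
$$f\le P\le f+\delta\,\|f\|_{C^{J_0}}\,\|g-t\|^2\quad\text{on }S.\tag{1}$$

**Proposition 6 (Lossless readout).** Let $G$ be a deformation of an analytic model with finite fibres. There are a degree $k$ and an explicit answer $R(\mu)$, defined for every finitely supported distribution $\mu$ on $S$, with the following property. For every label $y$, some $P\in\mathcal P_k$ satisfies
$$\|P\|_1\le B,\qquad \mathbb E_\mu P\le0,\qquad \ell(R(\mu),y)-\ell(G(s),y)\le P(s)-\frac{P(s)^2}{8B}\quad(s\in S).\tag{2}$$
Here $B=B(y)\ge1$ is a constant for links and $CM(y)^2$ for likelihoods. The map $s\mapsto\ell(G(s),y)$ is $B$-Lipschitz in the maximum norm.

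For links, $R(\mu)=\mathbb E_\mu g$. For likelihoods, $R(\mu)$ is a corrected mixture density. The polynomial $P$ serves as the multiplier: it bounds the advantage of every index over our answer, and it is linear in a lifted memory.

**The lifted memory.** Put $U(w)=(1,w,\dots,w^{\otimes k})\in\mathbb R^D$, where $D=O(d^k)$. Define $\Phi(P,x)\in\mathbb R^D$ linearly in $P$, by sending the monomial $s_{j_1}\cdots s_{j_l}$ with $j_1\le\dots\le j_l$ to $(e_{j_1}\otimes x)\otimes\cdots\otimes(e_{j_l}\otimes x)$. Then
$$\langle\Phi(P,x),U(w)\rangle=P(wx),\qquad\|\Phi(P,x)\|\le\|P\|_1,\qquad\|U(w)\|^2\le\Lambda:=(1+W^2)^k.$$
Let $\Sigma\subset S$ be a grid of mesh at most $1/(kn)$.

**Algorithm 1** Self-iteration over distributions of branches

Start from $V_1=0$ and $A_0=\lambda I$. For $i=1,\dots,n$:

1. *Activity.* Given $x_i$, minimize $\|U-V_i\|_{A_{i-1}}^2$ over $U\in\mathbb R^D$ and distributions $\mu$ on $\Sigma$, subject to
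$$|\langle\Phi(s^\alpha,x_i),U\rangle-\mathbb E_\mu s^\alpha|\le1/n\qquad(|\alpha|\le k).$$
Call a minimizer $(U_i,\mu_i)$.
2. *Readout.* Answer $R(\mu_i)$, observe $y_i$, and set $B_i=B(y_i)$.
3. *Multiplier.* Find $P_i$ satisfying (2) for $\mu_i,y_i$ and all $s\in\Sigma$. Set $Q_i=P_i-\mathbb E_{\mu_i}P_i$ and $v_i=\Phi(Q_i,x_i)$.
4. *Memory.* Set $A_i=A_{i-1}+v_iv_i^\top/(4B_i)$ and $V_{i+1}=U_i+A_i^{-1}v_i$.

Step 1 is a convex quadratic program. Step 3 is a linear program, because $z-z^2/(8B)$ is increasing on $[-B,B]$. The loop needs no restarts, leak or temperature.

**Theorem 7 (Regret against the best memory).** In the setting of Proposition 6, let $B_*=\max_iB_i$. For every sequence of examples and every admissible $w$, Algorithm 1 with $\lambda=1/\Lambda$ satisfies
$$\sum_{i=1}^n\ell(R(\mu_i),y_i)-\sum_{i=1}^n\ell(G(wx_i),y_i)=O\big(B_*d^k\log(B_*nW)\big).$$
With $\lambda=\sqrt{n/\Lambda}$ the bound is $O(B_*^2W^k\sqrt n)$, independently of $d$.

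Under squared loss, the learner does not even need to know the model.

**Theorem 8 (Unknown link).** There is a learner that is given only $m,Y,W,n,k$ and runs in polynomial time for fixed $m,k$, with the following guarantee. For every analytic link $g$ with finite fibres and $g(S)\subset\mathcal Y$, with any number of indices, there is $k_0(g,Y)$ such that, if $k\ge k_0$, its regret against every admissible memory is
$$O\big(d^kn^{m/(m+2)}\log(nW)\big).$$

## 6 Related work

**Neurons and index models.** The Isotron and GLMtron learn well-specified monotone links under arbitrary bounded inputs (Kalai & Sastry, 2009; Kakade et al., 2011). With misspecified labels, matching losses give $O(\mathrm{OPT})$ for bi-Lipschitz links and a norm-dependent multiple of $\sqrt{\mathrm{OPT}}$ for unknown monotone Lipschitz links (Frei et al., 2020; Gollakota et al., 2023). Recent robust learners for index models assume Gaussian or log-concave inputs (Wang et al., 2025; Diakonikolas et al., 2026). Ghosh (2026) studies gradient EM for agnostic mixtures. Polynomial and kernel approximation reaches $\mathrm{OPT}+\varepsilon$, at a cost superpolynomial in the accuracy or the weight norm (Shalev-Shwartz et al., 2011; Goel et al., 2017).

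**Lower bounds.** Statistical-query lower bounds are known for sigmoids and ReLUs under Gaussian inputs (Goel et al., 2020; Diakonikolas et al., 2021). That setting bounds neither the index nor the label range, so it does not conflict with Theorem 2(a). Deriving hardness of improper learning from random XOR through polynomial features follows Daniely (2016) and Diakonikolas et al. (2022). Here we embed the instance next to an arbitrary infinite fibre.

**Borrowed tools.** Moment relaxations are due to Lasserre (2001), and polynomial majorants obtained by interpolation go back to Markov and Stieltjes. Gains from mixing underlie the aggregating algorithm (Vovk, 1990) and improper logistic regression (Foster et al., 2018). Our memory update and its potential are those of Online Newton Step (Hazan et al., 2007), with example-dependent projections as in Luo et al. (2016). Theorem 8 combines Theorem 5 with defensive forecasting (Vovk et al., 2005), and its tests resemble those of swap agnostic learning (Gopalan et al., 2023).

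## 7 Scope and conclusion

The indices of the competing memory must stay in a fixed cube, and their number is fixed. The degree $k$ depends on the model and the label range, and our proof does not compute it. The required context is polynomial in $d$, and can be far larger than the linear contexts that Anonymous (2027) observes on Gaussian keys. The learner predicts as well as the best memory but does not recover it. The negative results of Section 4 are conditional, and Theorem 2(b) does not classify every individual unidentifiable model.

Within this scope, finitely many branches are enough for efficient self-iteration to attain the best risk a base offers, however singular or misspecified the model is. A continuum of branches generically prevents it.

## A Proofs

### A.1 Theorem 4

A deformation is a bi-Lipschitz bijection of $S$, so we may assume $g=g_0$. We use three facts about the structure $\mathbb R_{\rm an}$, in which the restriction of $g$ to $S$ is definable (van den Dries, 1986; 1998).

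1. A definable set is a finite union of cells, and each nonempty fibre of a cell over its initial coordinates is connected.
2. A definable family of nonempty sets has a definable selection.
3. A definable function $\Delta(\epsilon)\ge0$ that tends to $0$ as $\epsilon\downarrow0$ is $O(\epsilon^{1/L})$ for some integer $L\ge1$.

Put $F_t(s)=\|g(s)-t\|$. The set of pairs $(t,s)\in\mathcal Y\times S$ such that $s$ is a local minimizer of $F_t$ on $S$ is definable. Split it into $N_0$ cells. Select definably one point from each nonempty cell fibre over $t$, and let $Z_t$ be the set of selected points. It is nonempty because $F_t$ attains its minimum.

The function $F_t$ is constant on each cell fibre. Indeed, every local minimum value is the minimum of $F_t$ over the intersection of $S$ with a rational ball. There are thus countably many such values, and the continuous image of a connected set is an interval.

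Every component $\mathcal C$ of a sublevel set $\{F_t\le\epsilon\}$ meets $Z_t$. To see this, note that the sublevel set has finitely many components, each compact. A minimizer of $F_t$ on $\mathcal C$ is therefore a local minimizer on $S$. Its cell fibre is connected and $F_t$ is constant there, so the whole cell fibre lies in $\mathcal C$.

Now consider the definable function
$$\Delta(\epsilon)=\sup\{\mathrm{dist}(s,Z_t):t\in\mathcal Y,\ s\in S,\ F_t(s)\le\epsilon\}.$$
Suppose it does not tend to $0$. By the preceding paragraph, there are $\eta>0$, $\epsilon_j\to0$ and components $\mathcal C_j$ of $\{F_{t_j}\le\epsilon_j\}$ of diameter at least $\eta$. Pass to a subsequence along which $t_j\to t$ and $\mathcal C_j$ converges in Hausdorff distance. The limit is connected, has diameter at least $\eta$, and lies in $g^{-1}(t)$. This contradicts finiteness of the fibres.

By fact 3 and the boundedness of $\Delta$, we have $\Delta(\epsilon)\le C\epsilon^{1/L}$ for all $\epsilon>0$. Letting $\epsilon\downarrow F_t(s)$ proves the theorem. ∎

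### A.2 Theorem 5

Set $J_0=2rLN_0+1$ and fix $t$. Let $\mathcal I_j$ be Hermite interpolation in the $j$th variable at the nodes $(z_j)_{z\in Z_t}$, each repeated $2L$ times. Coinciding nodes add their multiplicities.

A divided difference of order $l$ is bounded by the supremum of the $l$th derivative divided by $l!$, whatever the nodes. Newton's formula therefore bounds $\mathcal I_ju$ by the derivatives of $u$ in the $j$th variable of order less than $2LN_0$, uniformly in $t$. Its remainder term gives
$$|(u-\mathcal I_ju)(s)|\le\big\|\partial_j^{2L|Z_t|}u\big\|_\infty\prod_{z\in Z_t}|s_j-z_j|^{2L}\le C\big\|\partial_j^{2L|Z_t|}u\big\|_\infty\mathrm{dist}(s,Z_t)^{2L}.$$
Differentiation in one variable commutes with interpolation in the others, and
$$u-\mathcal I_1\cdots\mathcal I_ru=\sum_j(\mathrm{Id}-\mathcal I_j)\,\mathcal I_{j+1}\cdots\mathcal I_ru.$$
Write $V=\|g-t\|^2$. Theorem 4 now yields
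$$|u-\mathcal I_1\cdots\mathcal I_ru|\le C\|u\|_{C^{J_0-1}}V.\tag{3}$$
The interpolant has degree less than $J_0$.

The unit ball of $C^{J_0}(S)$ is precompact in $C^{J_0-1}(S)$, where polynomials are dense. So for every $\delta_0>0$ there is $k\ge J_0$ such that each $f$ has some $f_k\in\mathcal P_k$ with $\|f-f_k\|_{C^{J_0-1}}\le(\delta_0/C)\|f\|_{C^{J_0}}$. Applying (3) to $u=f-f_k$ gives $\tilde f\in\mathcal P_k$ with
$$|f-\tilde f|\le\delta_0\|f\|_{C^{J_0}}V.$$

The norms $\|V\|_{C^{J_0}}$ are bounded uniformly in $t$. For small $\delta_0$, the same construction applied to $V$ therefore gives $\tilde V\in\mathcal P_k$ with $V/2\le\tilde V\le3V/2$. If also $\delta_0\le\delta/4$, then $P=\tilde f+2\delta_0\|f\|_{C^{J_0}}\tilde V$ satisfies (1). ∎

### A.3 Proposition 6

All norms on $\mathcal P_k$ are equivalent, and enlarging $B$ preserves (2). It thus suffices to bound $P$ on $S$ in place of $\|P\|_1$.

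**Links.** Let $t=R(\mu)=\mathbb E_\mu g$ and $V=\|g-t\|^2$, and put
$$f=2\langle y-t,g-t\rangle-V/2.$$
The norm $\|f\|_{C^{J_0}}$ is bounded uniformly over $y,t\in\mathcal Y$. Theorem 5 therefore gives a polynomial $P$ of fixed degree with
$$f\le P\le f+V/2=2\langle y-t,g-t\rangle.$$
The upper bound gives $\mathbb E_\mu P\le0$. The two bounds together give $|P|\le C\sqrt V$, so $P$ is bounded. Finally,
$$\|y-t\|^2-\|y-g\|^2=f-V/2\le P-P^2/(2C^2).$$
The Lipschitz claim follows from the smoothness of $g$.

**Likelihoods.** We first find finitely many events that identify the model. For the undeformed model and a measurable set $E$, the function $(s,s')\mapsto\int_E(q_s-q_{s'})\,d\pi$ is analytic near $S\times S$. The ring of germs of real-analytic functions on a compact cube is Noetherian (Frisch, 1967). Hence finitely many sets $E_1,\dots,E_m$ generate the ideal of all these functions. It follows that
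$$g(s)=\Big(\int_{E_j}q_s\,d\pi\Big)_{j\le m}$$
has the same fibres as the model. From now on $q$ and $g$ include the deformation, and Theorem 5 applies to $g$.

Suppress $y$ from the notation, and put
$$t=\mathbb E_\mu g,\qquad V=\|g-t\|^2,\qquad v=\mathbb E_\mu V,\qquad\bar q=\mathbb E_\mu q_s,\qquad A=\frac{\mathrm{Var}_\mu(q_s)}{4M}.$$
For a small constant $\delta$, define the readout by
$$H=2\bar q-A+\delta Mv,\qquad R(\mu)=\frac{H^2}{4\bar q}.$$

We check that it is a valid answer. Since $\mathrm{Var}_\mu(q_s)\le M\bar q$, we have $A\le\bar q/4$. Also $\bar q\ge1/M$. Thus
$$R(\mu)=\bar q+(\delta Mv-A)+\frac{(\delta Mv-A)^2}{4\bar q}\le\bar q-\frac{15}{16}A+\delta Mv+\frac{\delta^2M^3v^2}{4}.$$
Cauchy–Schwarz, applied to each $\int_{E_j}(q_s-\bar q)\,d\pi$, gives $v\le4m\int M\,d\pi\int A\,d\pi$. Moreover $v\le m$. Hence $\int R(\mu)\,d\pi\le1$ for all $\mu$, once $\delta$ is small enough in terms of the model.

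Next let
$$f(s)=q_s+\bar q-\frac{(q_s-\bar q)^2}{4M}.$$
Because $(q_s-\bar q)^2\le4M(\sqrt{q_s}-\sqrt{\bar q})^2$, we have $f\ge2\sqrt{q_s\bar q}$. Cauchy's estimates and the chain rule give $\|f\|_{C^{J_0}}\le CM$. By Theorem 5 there is a polynomial $F$, of degree independent of $y$ and $\mu$, with $f\le F\le f+\delta MV$. In particular $\mathbb E_\mu F\le H$.

Put $u=F/H$ and $P=2(u-1)$, so that $\mathbb E_\mu P\le0$. Since $H\ge\bar q\ge1/M$, we have $0<u\le CM^2$. Moreover $q_s/R(\mu)\le u^2$. The inequality $\log u\le u-1-(u-1)^2/(2\max(1,u))$ gives
$$\log\frac{q_s}{R(\mu)}\le P-\frac{P^2}{4\max(1,u)}.$$
This is (2) with $B=CM^2$. The Lipschitz claim follows from $|\nabla q_s|/q_s\le CM^2$. ∎

### A.4 Theorem 7 and Theorem 2(a)

Let $U^*=U(w)$, and let $s_i'$ be a grid point nearest to $s_i=wx_i$. Monomials of degree at most $k$ are $k$-Lipschitz on $S$ in the maximum norm. So $(U^*,\delta_{s_i'})$ is feasible in step 1. The feasible vectors $U$ form a closed convex set, and projection gives
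$$\|U_i-U^*\|_{A_{i-1}}\le\|V_i-U^*\|_{A_{i-1}}.$$

Put $z_i=\langle v_i,U^*-U_i\rangle$ and $\phi_i(z)=z-z^2/(8B_i)$. We have $\|Q_i\|_1\le2B_i$ and $\mathbb E_{\mu_i}Q_i=0$. Hence
$$|\langle v_i,U_i\rangle|\le2B_i/n,\qquad|Q_i(s_i)-Q_i(s_i')|\le2B_i/n,$$
and so $|z_i-Q_i(s_i')|\le4B_i/n$.

On $[-3B_i,3B_i]$ the function $\phi_i$ is increasing and 2-Lipschitz. Since $Q_i\ge P_i$, inequality (2) at $s_i'$ and the Lipschitz bound on the loss give
$$\ell(R(\mu_i),y_i)-\ell(G(s_i),y_i)\le\phi_i(Q_i(s_i'))+B_i/n\le\phi_i(z_i)+9B_i/n.$$

Expanding step 4 gives
$$\|V_{i+1}-U^*\|_{A_i}^2=\|U_i-U^*\|_{A_{i-1}}^2-2\phi_i(z_i)+v_i^\top A_i^{-1}v_i.$$
The determinant lemma gives
$$\frac{v_i^\top A_i^{-1}v_i}{4B_i}=1-\frac{\det A_{i-1}}{\det A_i}\le\log\frac{\det A_i}{\det A_{i-1}}.$$
Summing over $i$, the regret is at most
$$\lambda\Lambda/2+2B_*\log\det(A_n/\lambda)+9B_*.$$
Since $\mathrm{tr}(A_n-\lambda I)\le B_*n$, the log determinant is at most $\min\{D\log(1+B_*n/\lambda),\,B_*n/\lambda\}$. Both bounds of Theorem 7 follow.

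The programs have size polynomial in $D$ and $n^r$. The argument tolerates errors of order $B_i/n$ in (2) and in the centring of $Q_i$. The potential is polynomially bounded, so $V_{i+1}$ can be rounded to polynomially many bits at a cost of $1/n$ per round. Finite precision therefore suffices.

For Theorem 2(a), run the loop on $n$ independent examples and choose $i$ uniformly. Answer queries by steps 1 and 2 from the state $(V_i,A_{i-1})$. This state is independent of example $i$, so the expected excess risk is at most the expected regret divided by $n$. That settles the cases in which $B_*$ is bounded. In the remaining case,
$$\mathbb E[B_*\log(2B_*)]\le C\,\mathbb E\max_iM(y_i)^{5/2}\le C(nY)^{5/6}.\qquad∎$$

### A.5 Theorem 8

Triangulate $\mathcal Y$ by $O(h^{-m})$ simplices of diameter at most $h=n^{-1/(m+2)}$. Let $t_j$ be the vertices and $b_j(t)$ the barycentric hat functions. Define
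$$\psi(x,t)=\big(b_j(t)\,(1,x,\dots,x^{\otimes k})\big)_j.$$
Write $\psi_i=\psi(x_i,\hat y_i)$ and $\rho_i=y_i-\hat y_i$, and take $\lambda=1/\Lambda$. Let $\Theta_i$ attain
$$\Omega_i=\max_\Theta\ \sum_{l\le i}\Big(2\langle\rho_l,\Theta\psi_l\rangle-\tfrac14\|\Theta\psi_l\|^2\Big)-\lambda\|\Theta\|_F^2.$$

The learner answers with a fixed point $\hat y_i$ of $t\mapsto\mathrm{Proj}_{\mathcal Y}(t+\Theta_{i-1}\psi(x_i,t))$, which exists by Brouwer's theorem. On each simplex the field is affine, and each coordinate of the fixed-point condition has three linear alternatives. So $3^m$ linear programs per simplex find it. With $a_i=\Theta_{i-1}\psi_i$, the condition gives $\langle\rho_i,a_i\rangle\le0$ for every label.

Let $A_i=\lambda I+\frac14\sum_{l\le i}\psi_l\psi_l^\top$, $\nu_i=\psi_i^\top A_{i-1}^{-1}\psi_i$ and $R_0=\mathrm{diam}\,\mathcal Y$. Completing the square gives
$$\Omega_i-\Omega_{i-1}=\frac{2\langle\rho_i,a_i\rangle-\|a_i\|^2/4+\nu_i\|\rho_i\|^2}{1+\nu_i/4}\le4R_0^2\log\frac{\det A_i}{\det A_{i-1}}.$$
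Thus $\Omega_n=O(h^{-m}d^k\log(nW))$.

For large $k$, Theorem 5 gives polynomial maps $P_j$ with $\|g-P_j\|\le\|g-t_j\|^2/(8R_0)$ on $S$. They are uniformly bounded. So there is $\Theta^*$ with $\lambda\|\Theta^*\|_F^2=O(h^{-m})$ and
$$\Theta^*\psi(x,t)=\sum_jb_j(t)\big(P_j(wx)-t_j\big).$$
Put $e=g(wx_i)-\hat y_i$ and $u=\Theta^*\psi_i$. Since $\sum_jb_j(t)t_j=t$, we get $\|e-u\|\le(\|e\|^2+h^2)/(8R_0)$. In particular $\|u\|^2\le3\|e\|^2+h^2$. The regret in round $i$ is therefore
$$2\langle\rho_i,e\rangle-\|e\|^2\le2\langle\rho_i,u\rangle-\tfrac34\|e\|^2+\tfrac14h^2\le2\langle\rho_i,u\rangle-\tfrac14\|u\|^2+\tfrac12h^2.$$
The total is at most $\Omega_n+\lambda\|\Theta^*\|_F^2+nh^2/2$, as claimed. ∎

### A.6 The parity base and Proposition 1

Draw independent uniform indices $I_1,\dots,I_K\in[N]$ and signs $\epsilon_1,\dots,\epsilon_K$. Set
$$x^0=(1,\epsilon_1e_{I_1},\dots,\epsilon_Ke_{I_K})\in\mathbb R^{KN+1}.$$
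For fixed signs $\sigma_{j,l}$, the count $J=\frac12(K+\sum_j\epsilon_j\sigma_{j,I_j})$ is linear in $x^0$ and has law $\mathrm{Bin}(K,1/2)$. For any function $F$,
$$\mathbb E\big[(-1)^{K-J}F(J)\big]=2^{-K}\Delta^KF,\qquad\Delta^KF:=\sum_j(-1)^{K-j}\binom KjF(j).\tag{4}$$

For Proposition 1, use the key $x^0/\sqrt{K+1}$. Since $g^{(K)}\not\equiv0$, there is a progression $a,a+h,\dots,a+Kh$ in $S$ such that $F(j)=g(a+jh)$ has $c=2^{-K}\Delta^KF\ne0$. The tasks are $g(a+hJ)$, with independent uniform signs $\sigma_{j,l}$.

The $N^K$ functions $N^{K/2}\mathbf 1\{I=l\}\prod_j\epsilon_j$, for $l\in[N]^K$, are orthonormal. By (4), the coefficient of a task on the $l$th function is $cN^{-K/2}\prod_j\sigma_{j,l_j}$. These coefficients have second-moment matrix $c^2N^{-K}$ times the identity. After projection onto their span, a subspace of dimension at most $F$ therefore leaves mean squared error at least $c^2(1-F/N^K)$. ∎

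### A.7 Theorem 2(b) and Proposition 3

Let $J\sim\mathrm{Bin}(K,1/2)$ and $\beta=\xi(-1)^{K-J}$, with $\xi$ as in (XOR). Fix $G_0\in G(S)$, and generate a label from $\beta$ as follows.

- For a link, $y=G_0+\beta e$, where $e$ is a unit vector.
- For a likelihood, $y$ has density $G_0(1+\beta\tau)$, where $|\tau|\le1$ and $\int\tau G_0\,d\pi=0$.

These labels obey one bound $Y$ for all $K$, namely $\sup\|g\|+1$ or $2\int M^4d\pi$.

A *$(p,K)$-witness* consists of such a label rule and points $s_0,\dots,s_K\in S$, with $s_j$ a polynomial of degree at most $p$ in $j$, whose gain is positive:
$$\gamma=\mathbb E\big[\ell(G_0,y)-\ell(G(s_J),y)\big]>0.$$
For links, (4) gives
$$\gamma=2^{-K}\langle e,\Delta^Kg(s_\cdot)\rangle-\mathbb E\|g(s_J)-G_0\|^2.\tag{5}$$

**Lemma 9 (Witnesses imply hardness).** Suppose that for every integer $c$ there is a $(p,K)$-witness with $p\ge1$ and $K\ge K_0(cp)$. Then under (XOR) the model is intractable.

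*Proof.* Suppose a polynomial-time learner uses $O((dW/\varepsilon)^{c_0})$ examples. Take a witness with $c\ge2c_0+2$.

From each XOR sample form $x^0$ with fresh signs, and put $\beta=\zeta\prod_j\epsilon_j$. Generate $y$ from $\beta$, and use the key $x=(x^0/\sqrt{K+1})^{\otimes p}$. A nonuniform algorithm can store the required draws from the two fixed label laws.

In the planted case take $\sigma_{j,l}=\sigma_l$. Then $(J,\beta)$ has the law above. Also $s_J=wx$ for an admissible $w$, with $d=O(N^p)$ and $W=O(N^{p/2})$. In the null case $\beta$ is a fair coin independent of $x$. Run the learner with $\varepsilon=\gamma/2$ and evaluate it on one further example. For large $N$ this uses at most $N^{cp}$ samples.

For a link, project the answer onto the segment $G_0+[-1,1]e$, which cannot increase the loss. The loss then lies in $[0,4]$. Its mean is at least $1$ in the null case and at most $1-\gamma/2$ in the planted case.

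For a likelihood, put $Z=\hat q(y)/G_0(y)$. In the null case $\mathbb EZ\le1$, so $\mathbb E\sqrt Z\le1$. In the planted case $\mathbb E\log Z\ge\gamma/2$, so $\mathbb E\sqrt Z\ge1+\gamma/4$. There also $\mathbb EZ\le2$, so truncating $\sqrt Z$ at $16/\gamma$ lowers its mean by at most $\gamma/8$.

In both cases a bounded statistic has means that differ by a constant. This contradicts (XOR). ∎

For likelihoods we now use the norm $\operatorname{ess\,sup}|f|/M$. By Cauchy's estimates, an undeformed model is an analytic map into this Banach space.

**Lemma 10 (Witnesses near a fibre).** Let $\Gamma(a,b)\in S$ be a polynomial of degree at most $p$ in $a$. Suppose that, for $a$ in an open interval and $b\downarrow0$,
$$G(\Gamma(a,b))=G_0+b^\kappa H(a)+O(b^{\kappa+1}),$$
where $\kappa\ge1$ and $H$ is analytic and not a polynomial. Then a $(p,K)$-witness exists for every $K$.

*Proof.* Choose a progression $a_j=a_0+jh$ with $X=\Delta^KH(a_\cdot)\ne0$, and put $s_j=\Gamma(a_j,b)$.

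For a link take $e=X/\|X\|$. Then (5) gives $\gamma=2^{-K}b^\kappa\|X\|+O(b^{\kappa+1})$.

For a likelihood take $\tau=\frac12\big(\operatorname{sgn}X-\int G_0\operatorname{sgn}X\,d\pi\big)$. Densities integrate to one, so $\int X\,d\pi=0$ and $\int\tau X\,d\pi=\frac12\int|X|\,d\pi>0$. The inequality $\log u\ge(u-1)-(u-1)^2/u$ and (4) give
$$\gamma\ge\mathbb E\int(1+\beta\tau)(q_{s_J}-G_0)\,d\pi-2\,\mathbb E\int\frac{(q_{s_J}-G_0)^2}{q_{s_J}}\,d\pi=2^{-K-1}b^\kappa\int\tau X\,d\pi+O(b^{\kappa+1}).$$
Here the second integral is $O(b^{2\kappa}\int M^3d\pi)$.

In both cases $\gamma>0$ for small $b$. ∎

**Proof of Theorem 2(b).** Let $\mathcal U_c$ be the set of deformations $\varphi$ for which $G\circ\varphi$ has a $(p,K)$-witness with $p\ge1$ and $K\ge K_0(cp)$. The gain depends continuously on the finitely many points $\varphi(s_j)$, so $\mathcal U_c$ is open. By Lemma 9, every member of $\bigcap_c\mathcal U_c$ gives an intractable model. It remains to show that this intersection is dense.

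A fibre is a real-analytic set; for likelihoods, use the finite family of events from A.3. The fibre through the given point has positive dimension there. It therefore contains a regular analytic arc $\alpha(a)$ in the interior of $S$, on which $G=G_0$.

Since $G$ is nonconstant, $r\ge2$. The directions in which the first nonconstant Taylor term of $G$ at $\alpha(0)$ is nonzero form a nonempty open set. Choose such a direction $v$ that is independent of $\alpha'(0)$. Then
$$G(\alpha(a)+bv)=G_0+b^\kappa H_0(a)+O(b^{\kappa+1})$$
for some $\kappa\ge1$ and some analytic $H_0\not\equiv0$.

Fix a deformation $\varphi_0$ and an integer $p\ge1$. Let $z$ range over a complement of $\mathrm{span}(\alpha'(0),v)$, and define
$$\Psi^\omega(a,b,z)=\varphi_0^{-1}\big(\alpha(a)+b(1+\omega e^a)v+z\big).$$
The map $\Psi^0$ is a local diffeomorphism at the origin. So is its Taylor polynomial $\Pi$ of degree $p$. Put $s_*=\Pi(0)$, and choose a smooth compactly supported $\chi$ that equals $1$ near $0$. Set
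$$\theta(s)=s+\chi\big((s-s_*)/\rho\big)\,\big(\Psi^\omega(\Pi^{-1}(s))-s\big).$$
When $\omega=0$ the last factor vanishes to order $p+1$ at $s_*$, so $\|\theta-\mathrm{id}\|_{C^p}=O(\rho)$. Taking first $\rho$ and then $\omega$ small makes $\varphi=\varphi_0\circ\theta$ a deformation arbitrarily close to $\varphi_0$ in $C^p$.

For small $a$ and $b$,
$$(G\circ\varphi)(\Pi(a,b,0))=G_0+b^\kappa(1+\omega e^a)^\kappa H_0(a)+O(b^{\kappa+1}).$$
If $H_0$ is not a polynomial, take $\omega=0$. Otherwise take $\omega>0$. In both cases the coefficient of $b^\kappa$ is not a polynomial, and Lemma 10 gives $\varphi\in\bigcap_c\mathcal U_c$. Since $p$ was arbitrary, the intersection is dense in the $C^\infty$ topology. ∎

**Proof of Proposition 3.** By Lemma 9 it suffices to give $(1,K)$-witnesses for all $K\ge2$.

(a) Apply Lemma 10 with $\Gamma=(a+b,-a)$, $\kappa=1$ and $H(a)=\tanh'(a)$.

(b) Let the gate be the weight of the second expert, and take densities relative to $\mathcal N(0,1)$. Apply Lemma 10 with $\Gamma=(0,b,a)$, $\kappa=1$ and $H(a)(y)=y/(1+e^{-a})$.

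(c) Use (5) with $G_0=0$ and $e=1$. For $g(s)=e^{-1/s^2}$ take $s_j=jb$. As $b\downarrow0$, we have $g(jb)=o(g(Kb))$ for $j<K$, so $\gamma=(2^{-K}+o(1))\,g(Kb)$. For $g(s)=|s|$ take $s_j=(j-K+1)b$, which gives $\gamma=2^{1-K}b-O(b^2)$. Both gains are positive for small $b$. ∎
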